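# Fast-Rate PAC-Bayesian Bounds for Meta-Learning without Independence between Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

The tightest PAC-Bayesian bounds for meta-learning require a separate, independent dataset for each training task. In practice, many tasks are often built from one pool of examples. We remove the independence assumption from the Catoni-bound of Guan & Lu (2022), an extension they left open, and determine its cost. Consider $n$ independently drawn tasks with $m$ examples each, where every example serves at most $r$ tasks. The within-task KL terms keep their order. The hyper-posterior KL term is multiplied by $1+r(1/m+\min\{\varepsilon,1\})$, where $\varepsilon$ is the accuracy with which the base learner minimizes its own objective. For the Gibbs base learner, the original bound survives arbitrary dependence between datasets with no loss in constants, once $m$ exceeds a constant multiple of $n$. We prove matching lower bounds for every term, and for the constants in the Gibbs case. We also show that the earlier chromatic bound for this setting fails for general base learners.

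## 1. Introduction

A meta-learner uses a collection of training tasks to prepare for tasks it has not seen. Its statistical theory goes back to Baxter (2000), who modelled tasks as draws from a common environment. Pentina & Lampert (2014) gave this model a PAC-Bayesian form, in which the object being learned is a distribution over priors. Guan & Lu (2022) then obtained fast rates. Their tightest result, the Catoni-bound, controls the transfer risk by a multiple of the training error plus $O(K/m+L/n)$. Here $K$ is the average within-task KL-divergence and $L$ is the KL-divergence of the hyper-posterior.

That theorem and its later refinements assume that the $n$ datasets are independent. The assumption fails when tasks are different transformations or labellings of the same items. For example, the classification experiments of Guan & Lu use ten tasks of 60,000 examples each, all derived from MNIST. The authors proposed a chromatic kl-bound for dependent samples and left the Catoni-bound open. When all tasks share one pool, their chromatic bound replaces $K/m$ by $nK/m$.

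We show that this factor $n$ is unnecessary, and that the real obstacle is a different one. The transfer risk concerns a learner retrained on fresh data, whereas a fully shared pool shows the learner at work on only one draw of the items. An arbitrary learner may simply be lucky on that draw. A learner that minimizes its PAC-Bayesian objective is very unlikely to be, because the minimum has a Poisson-type lower tail.

The paper makes four contributions.

(1) We prove a Catoni-bound for every base learner under any dependence between tasks and between datasets (Theorem 3). It contains the Catoni-bound of Guan & Lu as a special case. We also give a version with leading constant one (Theorem 4).

(2) For the Gibbs base learner, we keep the original constants under arbitrary dependence between datasets and find the optimal hyper-posterior (Theorem 5).

(3) We show that the rate is optimal for every balanced way of sharing examples (Theorem 6), and that the Gibbs constants are optimal (Theorem 7). The number of distinct items needed to make the complexity terms at most $\alpha$ falls from order $KL/\alpha^2$ to order $(K+L)/\alpha$.

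(4) We give a counterexample to the chromatic meta-learning bound of Guan & Lu (Example 1).

## 2. Related Work

**PAC-Bayesian Theory.** Our single-task inputs are the kl-bound (Seeger, 2002; Maurer, 2004) and the exponential and oracle inequalities of Catoni (2007). Ralaivola et al. (2010) treated dependent data using the fractional covers of Janson (2004). For examples that share independent components, the natural tool is the inequality of Finner (1992); see also Gavinsky et al. (2015) and Wang et al. (2017). These methods multiply the whole complexity term by the degree of dependence. We use them only across tasks, and combine them with a concentration inequality inside each task.

**Concentration of Optimized Objectives.** Our Lemma 2 uses the entropy method (Boucheron et al., 2013), with a one-coordinate estimate due to Maurer (2012). We absorb a random variance term by entropy duality, as in Boucheron et al. (2003). The new step is to bound that variance term with the PAC-Bayesian inequality itself.

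**PAC-Bayesian Meta-Learning Theory.** Amit & Meir (2018) and Rothfuss et al. (2021) developed the framework of Pentina & Lampert (2014). Later work includes general comparator functions (Rezazadeh, 2022), fast excess-risk rates (Riou et al., 2023), and fast-rate bounds for unequal sample sizes (Zakerinia & Lampert, 2025). Chen et al. (2021) and Hellström & Durisi (2022) analysed both levels in a single step, as we do. All of these transfer-risk bounds assume independent datasets. The task-level step of Amit & Meir is a union bound and needs no independence, but their environment-level step does.

Pentina & Lampert (2015) allowed dependent tasks at a slow rate. Shao & Wu (2025) studied graph-dependent data in multi-task learning, without transfer to new tasks. To our knowledge, the closest result is Theorem 6 of Guan & Lu (2022). Table 1 compares the rates.

*Table 1.* Complexity terms at small training error, ignoring constants and logarithms. Each task is used at most $r_D$ times and each example at most $r_S$ times.

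| Bound | Shared examples | Environment-level | Task-level |
|---|---|---|---|
| Guan & Lu, Thm. 4; Zakerinia & Lampert | not allowed | $\frac Ln$ | $\frac Km+\frac L{nm}$ |
| Guan & Lu, Thm. 6 | claimed (see Example 1) | $\sqrt{\frac{r_DL}n}$ | $\frac{r_SK}m+\frac{r_SL}{nm}$ |
| Ours, exact minimizer | allowed | $\frac{r_DL}n$ | $\frac Km+\frac{r_SL}{nm}$ |
| Ours, any base learner | allowed | $\frac{r_DL}n$ | $\frac Km+\frac{r_SL}{nm}+\min\{\varepsilon,1\}\frac{r_SL}n$ |

## 3. Preliminary

Let $\mathcal Z$ be a sample space, $\mathcal H$ a hypothesis space and $l:\mathcal H\times\mathcal Z\to[0,1]$ a loss. We write $\mathcal K$ for the KL-divergence and $\mathrm{kl}$ for its Bernoulli version. All maps are assumed measurable. For $\lambda>0$, put
$$a_\lambda=1-e^{-\lambda},\qquad c_\lambda=\lambda/a_\lambda\ge1,\qquad \psi_\lambda(x)=-\ln(1-a_\lambda x).$$
The function $\psi_\lambda$ is convex on $[0,1]$, and $\psi_\lambda(x)\ge a_\lambda x$.

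### 3.1. PAC-Bayesian Theory for Single-Task Learning

For a distribution $Q$ on $\mathcal H$, let $l(Q,z)=\mathbf E_{h\sim Q}l(h,z)$. Its mean under a task $D$ is $er(Q,D)$. Its average over $S=(z_1,\dots,z_m)$ is $\widehat{er}(Q,S)$.

**Theorem 1** (Catoni, 2007). *Fix $D$, a prior $P$ and $\lambda>0$, and let*
$$W(S)=\mathbf E_{h\sim P}\exp\{m\psi_\lambda(er(h,D))-\lambda m\,\widehat{er}(h,S)\}.$$
*Then $\mathbf E_{S\sim D^m}W\le1$, and for all $S$ and $Q$,*
$$m\psi_\lambda(er(Q,D))\le\lambda m\,\widehat{er}(Q,S)+\mathcal K(Q,P)+\ln W(S).\tag{1}$$

The first claim holds for all $[0,1]$-valued losses because $e^{-\lambda l}\le1-a_\lambda l$. The second follows from change of measure and Jensen's inequality.

### 3.2. PAC-Bayesian Theory for Meta-Learning

A base learner is a fixed map $(S,P)\mapsto Q(S,P)$. We observe datasets $S_1,\dots,S_n$ from tasks $D_1,\dots,D_n$, and write $Q_i=Q(S_i,P)$. Given an environment $\tau$, define
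$$R(D,P)=\mathbf E_{S\sim D^m}er(Q(S,P),D),\qquad er(P)=\mathbf E_{D\sim\tau}R(D,P).$$
The transfer risk of a hyper-posterior $\mathcal Q$ is $er(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}er(P)$. Fix a hyper-prior $\mathcal P$ and $\delta\in(0,1)$, and set
$$\widehat{er}(\mathcal Q)=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_i\widehat{er}(Q_i,S_i),\qquad \overline{\mathcal K}=\mathbf E_{P\sim\mathcal Q}\frac1n\sum_i\mathcal K(Q_i,P),\qquad \mathcal L_\delta=\mathcal K(\mathcal Q,\mathcal P)+\ln\frac1\delta .$$
We call an inequality **$\delta$-valid** if, with probability at least $1-\delta$, it holds for all $\mathcal Q$ simultaneously.

For $C_1,C_2>1$, let $A=\frac{C_1C_2\ln C_1}{(C_1-1)(C_2-1)}$. Theorem 4 of Guan & Lu (2022) states that, if the pairs $(D_i,S_i)$ are independent, the following is $\delta$-valid:
$$er(\mathcal Q)\le A\ln C_2\;\widehat{er}(\mathcal Q)+A\frac{\overline{\mathcal K}}m+\Big(\frac{C_1}{C_1-1}+\frac Am\Big)\frac{\mathcal L_{\delta/2}}n.\tag{2}$$

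### 3.3. Dependent Tasks and Datasets

**Definition 1** (Order of dependence). *Random variables $\xi_1,\dots,\xi_n$ have order $r\ge1$ if, for all nonnegative functions $f_i$,*
$$\mathbf E\prod_if_i(\xi_i)\le\prod_i\big(\mathbf Ef_i(\xi_i)^r\big)^{1/r}.$$

Order $r$ implies every larger order. The next lemma collects known cases.

**Lemma 1.** *(i) Every family has order $n$, and an independent family has order $1$.*

*(ii) (Janson, 2004) Suppose that the variables indexed by each independent set of a graph $\Gamma$ are mutually independent. Then the family has order $\chi^*(\Gamma)$, the fractional chromatic number.*

*(iii) (Finner, 1992) Suppose that each $\xi_i$ is a function of some of the independent variables $y_1,\dots,y_N$, and that each $y_k$ enters at most $r$ of the $\xi_i$. Then the family has order $r$.*

*(iv) (Chen et al., 2015) Suppose that $\xi_i$ is a function of $g_i$, where $(g_1,\dots,g_n)$ is Gaussian and its correlation matrix has largest eigenvalue $r$. Then the family has order $r$.*

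**Standing assumption.** Each $D_i$ has law $\tau$, and $\mathbf D=(D_1,\dots,D_n)$ has order $r_D$. Conditionally on $\mathbf D$, each $S_i$ has law $D_i^m$, and $(S_1,\dots,S_n)$ has order $r_S$.

The choice $r_S=n$ allows any coupling of the datasets.

Our main example is a **pool design**. Draw i.i.d. task parameters $\vartheta_1,\dots,\vartheta_T$ and, independently, i.i.d. items $x_1,\dots,x_N$. A fixed assignment gives each dataset one parameter $\vartheta$ and $m$ items with distinct indices. Its examples are $\phi(\vartheta,x)$ for a fixed map $\phi$. By Lemma 1(iii), we may take $r_D$ and $r_S$ to be the largest number of uses of a parameter and of an item, respectively. The design is **balanced** if these numbers are $r_D=n/T$ and $r_S=nm/N$.

## 4. Theoretical Results

We first give bounds for general base learners, then treat the Gibbs base learner, and finally prove optimality. Full proofs are in the Appendix.

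### 4.1. PAC-Bayesian Bounds for Meta-Learning with Dependent Datasets

An objective is a function $u:[0,1]\times[0,\infty)\to[0,\infty)$. We write $U_P(Q,S)=u(\widehat{er}(Q,S),\mathcal K(Q,P))$.

**Definition 2.** *The objective $u$ is admissible with constants $\lambda>0$ and $\kappa,\gamma\ge1$ if:*

1. *$u(x,K)\ge x+K/(\lambda m)$;*
2. *$u(x',K)\le u(x,K)+\kappa(x'-x)_+$;*
3. *$R(D,P)\le\gamma\,\mathbf E_{S\sim D^m}U_P(Q(S,P),S)$ for every $D$, every $P$ and every base learner with finite divergences.*

*The **gap** of a base learner for $u$ is*
$$\varepsilon=\sup_{P,S,S'}\big[U_P(Q(S,P),S)-U_P(Q(S',P),S)\big],$$
*with $\varepsilon=\infty$ if some output has infinite divergence from its prior.*

A learner that minimizes $U_P(\cdot,S)$ to accuracy $\varepsilon$, over any family of posteriors not depending on $S$, has gap at most $\varepsilon$. The family may consist of all posteriors, of Gaussians, or of point masses. It need not be convex.

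The basic example is the Catoni objective $u_\lambda(x,K)=x+K/(\lambda m)$. Taking expectations in (1) shows that it is admissible with $\kappa=1$ and $\gamma=c_\lambda$.

The key lemma says that the minimum of an admissible objective rarely falls far below its mean. The constants do not depend on the family or on the size of the divergences.

**Lemma 2.** *Let $u$ be admissible and put $\sigma=c_\lambda\kappa^2$. Fix $D$, $P$ and a nonempty family $\mathcal F$ of posteriors with finite divergence from $P$. Let $G(S)=m\inf_{Q\in\mathcal F}U_P(Q,S)$, where $S\sim D^m$. Then for $0<t\le\lambda$,*
$$\ln\mathbf Ee^{-tG}\le-te^{-\sigma t/2}\,\mathbf EG.$$

**Proof Sketch.** Replacing one example raises $G$ by at most $\kappa$ times the loss of the current minimizer on the new example. The relevant variance is therefore bounded through the minimizer's true risk. Inequality (1) bounds that risk through $G$ itself, which closes the differential inequality of the entropy method. ■

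**Theorem 2.** *Let the base learner have gap $\varepsilon<\infty$ for an admissible objective. Fix $t\in(0,\lambda]$ and $s\in[0,\varepsilon]$, and put $d_s=r_D+r_S(1/m+s)$. Then the following is $\delta$-valid:*
$$er(\mathcal Q)\le\gamma e^{\sigma t/2}\Big[\mathbf E_{P\sim\mathcal Q}\frac1n\sum_iU_P(Q_i,S_i)+\frac{d_s\mathcal L_\delta}{tn}\Big]+\gamma(\varepsilon-s).$$

Our main result applies Theorem 2 to $u_\lambda$, with a separate argument for large gaps.

**Theorem 3** (Catoni-bound). *Fix $0<t\le\lambda$ and any base learner, and let $\varepsilon\in[0,\infty]$ be its gap for $u_\lambda$. Then the following is $\delta$-valid:*
$$er(\mathcal Q)\le c_\lambda e^{c_\lambda t/2}\Big[\widehat{er}(\mathcal Q)+\frac{\overline{\mathcal K}}{\lambda m}+\frac{d\,\mathcal L_\delta}{tn}\Big],\qquad d=r_D+r_S\Big(\frac1m+\min\{\varepsilon,1\}\Big).\tag{3}$$
*Each of these two variants of (3) is also $\delta$-valid:*

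*(a) replace $d$ by $r_D+r_S/m$, and add $c_\lambda\varepsilon$ to the right-hand side;*

*(b) take $t=\lambda$, delete the factor $e^{c_\lambda t/2}$, and replace $d$ by $\max\{r_D,r_S(1+1/m)\}$.*

With $r_D=r_S=1$ and $\lambda=\ln\max\{C_1,C_2\}$, variant (b) implies (2) term by term. Indeed, $c_\lambda\le A\ln C_2$ and $1/a_\lambda\le\min\{A,C_1/(C_1-1)\}$.

Under dependence, $\overline{\mathcal K}/m$ is never multiplied by $r_D$ or $r_S$. Suppose that the tasks are independent, $\varepsilon\le1/m$ and $m\ge n$. Then $d\le3$ however the datasets are coupled, so the rate of (2) is unchanged.

In a balanced pool design,
$$\frac dn=\frac1T+\frac1N+\min\{\varepsilon,1\}\frac mN .$$
Suppose that $\overline{\mathcal K}\le K$ and $\mathcal L_\delta\le L$, and that we want complexity terms of order $\alpha$. Bounds for independent datasets need $m\gtrsim K/\alpha$ and $n\gtrsim L/\alpha$, hence $N=nm\gtrsim KL/\alpha^2$ items. For an exact minimizer, (3) needs the same $m$ and $n=T$, but only $N\asymp(K+L)/\alpha$ items.

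A learner that also tunes $\lambda$ admits a bound with leading constant one. Let
$$u_{\rm kl}(x,K)=\frac1m+\inf_{0<\lambda\le1}\frac{\lambda x+\big(K+\ln(2m^{3/2})\big)/m}{a_\lambda}.$$

**Theorem 4** (kl-type bound). *Let the base learner have gap $\varepsilon<\infty$ for $u_{\rm kl}$. Put*
$$\Delta_1=\frac{\overline{\mathcal K}+\ln(4m^{3/2})}m,\qquad \Delta_2=\Big(r_D+\frac{r_S}m+r_S\varepsilon\Big)\frac{\mathcal L_\delta+\ln(3\sqrt n)}n,$$
*and $H=\widehat{er}(\mathcal Q)+\sqrt{2\widehat{er}(\mathcal Q)\Delta_1}+2\Delta_1$. Then the following is $\delta$-valid:*
$$er(\mathcal Q)\le H+5\sqrt{H\Delta_2}+6\Delta_2 .$$

This has the shape of the kl-bounds of Guan & Lu. It pays an additive $O(\ln m)$ next to $\overline{\mathcal K}$. In return, $\overline{\mathcal K}$ carries no chromatic factor, and the environment-level term has a fast rate when $H$ is small.

### 4.2. The Gibbs Base Learner and Its Optimal Hyper-posterior

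The Gibbs base learner with parameter $\lambda$ returns the posterior with density $e^{-\lambda m\widehat{er}(h,S)}/Z(S,P)$ with respect to $P$. It has gap zero for $u_\lambda$, and
$$-\tfrac1m\ln Z(S,P)=\lambda\,\widehat{er}(Q(S,P),S)+\tfrac1m\mathcal K(Q(S,P),P).\tag{4}$$

**Theorem 5.** *Let $C_1\ge C_2>1$, and use the Gibbs base learner with $\lambda=\ln C_2$. Then the following is $\delta$-valid:*
$$er(\mathcal Q)\le A\ln C_2\;\widehat{er}(\mathcal Q)+A\frac{\overline{\mathcal K}}m+\max\Big\{\frac{C_1r_D}{C_1-1},\frac{Ar_S}m\Big\}\frac{\mathcal L_\delta}n.\tag{5}$$
*The right-hand side is minimized by*
$$\frac{\mathrm d\mathcal Q^*}{\mathrm d\mathcal P}(P)\propto\prod_iZ(S_i,P)^{\theta/m},\qquad\theta=\min\Big\{\frac m{r_S},\frac{\ln C_1}{a_\lambda r_D}\Big\}.$$

Suppose that the tasks are independent and $m\ge n\ln C_1/a_\lambda$. Then (5) is at least as tight as (2) **for every coupling of the datasets**. For $C_1=C_2=e$, it suffices that $m\ge1.59\,n$.

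As an illustration, let $100$ independent tasks share the same $1000$ items. Take $\widehat{er}(\mathcal Q)=0.01$, $\overline{\mathcal K}=10$, $\mathcal K(\mathcal Q,\mathcal P)=5$, $\delta=0.05$ and $C_1=C_2=e$. Bound (2) does not apply, and the chromatic formula of Guan & Lu exceeds $2$. Bound (5) is below $0.18$.

### 4.3. Optimality of the Bounds

The first lower bound holds for every pool design. It concerns the true transfer risk, so it applies to certificates of any form.

**Theorem 6.** *Fix the assignment of a pool design, and fix $\lambda>0$, $\varepsilon\in[0,1]$, $K\ge\ln2$ and $L>0$. Put*
$$\mathfrak r=\frac Km+\frac LT+\frac LN+\varepsilon\min\Big\{1,\frac{Lm}N\Big\}.$$
*There is a problem with this assignment, and a base learner with gap at most $\varepsilon$ for $u_\lambda$, such that almost surely some $\mathcal Q$ satisfies*
$$\widehat{er}(\mathcal Q)=0,\qquad\overline{\mathcal K}\le K,\qquad\mathcal K(\mathcal Q,\mathcal P)\le L,\qquad er(\mathcal Q)\ge\tfrac18\min\{1,\mathfrak r\}.$$

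For a balanced design and $L\ge\ln(1/\delta)$, the better of (3) and variant (a) gives $er(\mathcal Q)=O(\mathfrak r)$ for all such $\mathcal Q$. The constant depends only on $\lambda$. Thus $\min\{1,\mathfrak r\}$ is the optimal rate at zero training error. The case $\varepsilon=1$ gives the optimal rate for unrestricted base learners.

The next result concerns the constants when all tasks share one pool.

**Theorem 7.** *Use the Gibbs base learner with parameter $\lambda$. Let $A_0,A_1,A_2>0$, and let $\eta_{n,m}\to0$ as $n,m\to\infty$. Suppose that*
$$er(\mathcal Q)\le A_0\,\widehat{er}(\mathcal Q)+A_1\frac{\mathcal K(\mathcal Q,\mathcal P)}m+A_2\Big(\frac{\overline{\mathcal K}}m+\frac{\mathcal K(\mathcal Q,\mathcal P)}n\Big)+\eta_{n,m}$$
*is $\frac12$-valid in every problem with a pool design having $T=n$ and $N=m$. Then $A_0\ge c_\lambda c_t$, where $t=A_0/A_1$.*

Theorem 5 with $C_1=C_2$ has $A_0=c_\lambda^2$ and $t=\lambda$, so it attains equality. Since $c_t>1$, Theorem 7 also shows that the factor $e^{c_\lambda t/2}$ in (3) cannot be deleted.

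Finally, we show that the gap cannot be ignored as it is in the chromatic bound.

**Example 1** (Theorem 6 of Guan & Lu fails as stated). Let $\tau$ be concentrated on the uniform law on $\{0,1\}$, and let $S_1=\dots=S_n$. Then $\chi^*(\mathbf D)=1$ and $\chi^*(\mathbf S)=n$. Let $h_0$ and $h_1$ have constant losses $0$ and $1$. Let $P$ be uniform on them, and let $\mathcal P=\mathcal Q$ be the point mass at $P$. The base learner returns the point mass at $h_{z_1}$.

Here $er(\mathcal Q)=1/2$, while $\widehat{er}(\mathcal Q)=0$ with probability $1/2$. On that event, their bound with $\delta=1/4$ equals
$$\sqrt{\frac{\ln(8\sqrt n)}{2n}}+\frac{2\big(n\ln2+\ln(8\sqrt m)\big)}m .$$
This is below $0.17$ for $n=100$ and $m=10^4$. The flaw lies in the environment-level step. That step averages functions of the pairs $(D_i,S_i)$, but uses the dependence graph of the $D_i$ alone. Their results for independent data are unaffected.

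## 5. Conclusions

Independence between datasets is not needed for fast-rate PAC-Bayesian meta-learning. Dependence inflates only the hyper-posterior complexity, by an amount governed by how accurately the base learner minimizes its objective. For exact minimizers, each example can serve up to $m$ tasks without changing the rate.

Our results are theoretical. We do not claim that stochastic gradient training of deep networks has a small gap. Without such a guarantee, the general case of Theorem 3 applies, and Theorem 6 shows that its rate cannot be improved.

# APPENDIX

## A. Auxiliary Results

For a random variable $Y\in[0,1]$ and $t>0$, the inequalities $e^{-tY}\le1-a_tY$ and $a_t\ge te^{-t/2}$ give
$$\ln\mathbf Ee^{-tY}\le-te^{-t/2}\,\mathbf EY.\tag{6}$$

**Proof of Lemma 1.** Part (i) follows from Hölder's inequality and the definition of independence. Parts (iii) and (iv) are the cited theorems.

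For (ii), take an exact fractional cover $\{(C_j,w_j)\}$ by independent sets, with total weight $r=\chi^*(\Gamma)$. Each $i$ is covered with total weight one, so
$$\prod_if_i(\xi_i)=\prod_j\Big(\prod_{i\in C_j}f_i(\xi_i)^r\Big)^{w_j/r}.$$
Apply Hölder's inequality over $j$, and then independence within each $C_j$. ■

**Lemma 3** (Change of measure). *Let $g$ be bounded, $X(S,P)\in[0,\infty]$ and $\theta>0$. Suppose that $\mathbf Ee^{-\theta\sum_iX(S_i,P)}\le e^{-n\theta g(P)}$ for every $P$. Then the following is $\delta$-valid:*
$$\mathbf E_{\mathcal Q}\,g\le\mathbf E_{\mathcal Q}\frac1n\sum_iX(S_i,P)+\frac{\mathcal L_\delta}{\theta n}.$$

**Proof.** Let $F(P)=\theta\sum_i(g(P)-X(S_i,P))$. By Fubini's theorem and Markov's inequality, $\mathbf E_{\mathcal P}e^F\le1/\delta$ with probability at least $1-\delta$. Now use $\mathbf E_{\mathcal Q}F\le\mathcal K(\mathcal Q,\mathcal P)+\ln\mathbf E_{\mathcal P}e^F$. ■

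Write $\mathrm{Ent}(f)=\mathbf E[f\ln f]-\mathbf Ef\ln\mathbf Ef$. Let $S^{j,z}$ denote $S$ with its $j$-th example replaced by $z$.

**Lemma 4** (after Maurer, 2012). *Let $G$ be a bounded function of $S\sim D^m$, and put*
$$V(S)=\sum_j\mathbf E_{z\sim D}\big(G(S^{j,z})-G(S)\big)_+^2 .$$
*Then $\mathrm{Ent}(e^{-tG})\le\frac{t^2}2\mathbf E[Ve^{-tG}]$ for all $t>0$.*

**Proof.** Let $Y$ be a bounded real random variable, and let $\mu_s$ be its law tilted by $e^{sY}$. Differentiating $s\mapsto\mathcal K(\mu_s,\mu_0)$ gives
$$\frac{\mathrm{Ent}(e^Y)}{\mathbf Ee^Y}=\int_0^1s\,\mathrm{Var}(\mu_s)\,\mathrm ds,\qquad\mathrm{Var}(\mu_s)=\iint(y-y')_+^2\,\mu_s(\mathrm dy)\,\mu_s(\mathrm dy').$$
The laws $\mu_s$ increase stochastically with $s$. The function $(y-y')_+^2$ is nondecreasing in $y$ and nonincreasing in $y'$. The double integral can therefore only grow if we draw $y$ from $\mu_1$ and $y'$ from $\mu_0$. Hence, for an independent copy $Y'$,
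$$\mathrm{Ent}(e^Y)\le\tfrac12\mathbf E\big[e^Y(Y-Y')_+^2\big].$$
Under a product measure, the entropy is at most the sum of the expected one-coordinate entropies (Boucheron et al., 2013, Theorem 4.10). Apply the last display to $Y=-tG$ in each coordinate and sum. ■

## B. Proofs of the PAC-Bayesian Bounds with Dependent Datasets

### B.1. Proof of Lemma 2

The function $G$ is nonnegative. It is bounded, by comparison with any fixed member of $\mathcal F$.

Fix $S$ and $\zeta>0$, and choose $Q\in\mathcal F$ with $mU_P(Q,S)\le G(S)+\zeta$. Replacing $z_j$ by $z$ raises $\widehat{er}(Q,S)$ by at most $l(Q,z)/m$. Condition 2 of Definition 2 therefore gives
$$G(S^{j,z})-G(S)\le\kappa\,l(Q,z)+\zeta .$$
Since $l(Q,z)^2\le l(Q,z)\le1$, it follows that
$$V(S)\le\kappa^2m\,er(Q,D)+m(2\kappa\zeta+\zeta^2).$$
By (1) and condition 1,
$$a_\lambda m\,er(Q,D)\le\lambda(G(S)+\zeta)+\ln W(S).$$
Letting $\zeta\to0$ yields the pointwise bound
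$$V\le\frac{\kappa^2}{a_\lambda}(\lambda G+\ln W).\tag{7}$$

Let $\Lambda(t)=-\ln\mathbf Ee^{-tG}$, and let $\nu_t$ be $D^m$ tilted by $e^{-tG}$. Then $\mathbf E_{\nu_t}G=\Lambda'(t)$, and
$$k_t:=\mathcal K(\nu_t,D^m)=\frac{\mathrm{Ent}(e^{-tG})}{\mathbf Ee^{-tG}}=\Lambda(t)-t\Lambda'(t)\ge0 .$$
Change of measure and $\mathbf EW\le1$ give $\mathbf E_{\nu_t}\ln W\le k_t$. By Lemma 4 and (7), for $0<t\le\lambda$,
$$k_t\le\frac{t^2\kappa^2}{2a_\lambda}\big(\lambda\Lambda'(t)+k_t\big)\le\frac{t^2\kappa^2}{2a_\lambda}\cdot\frac\lambda t\big(t\Lambda'(t)+k_t\big)=\frac{\sigma t}2\Lambda(t).$$
Consequently,
$$\frac{\mathrm d}{\mathrm dt}\Big(\frac{e^{\sigma t/2}\Lambda(t)}t\Big)=\frac{e^{\sigma t/2}}{t^2}\Big(\frac{\sigma t}2\Lambda(t)-k_t\Big)\ge0 .$$
Since $\Lambda(t)/t\to\mathbf EG$ as $t\to0$, we conclude that $\Lambda(t)\ge te^{-\sigma t/2}\mathbf EG$. ■

### B.2. Proof of Theorem 2

Fix $P$ and put $X(S)=U_P(Q(S,P),S)$. Let $G$ be as in Lemma 2 for the family $\mathcal F=\{Q(S',P):S'\in\mathcal Z^m\}$. By the definition of the gap, $0\le X-G/m\le\varepsilon$. With $Y=\min\{X-G/m,s\}\in[0,s]$, we have
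$$G/m+Y\le X\le G/m+Y+\varepsilon-s .$$

*One task.* Fix $D$ and let $S\sim D^m$. Condition 3 gives
$$\mathbf E(G/m+Y)\ge f(D):=\big(R(D,P)/\gamma-\varepsilon+s\big)_+\in[0,1].$$
Let $v=1/m+s$. The variable $(G/m+Y)/v$ is a convex combination of $G$ and $Y/s$, with weights $1/(mv)$ and $s/v$. When $s=0$, the second term is absent. Apply Hölder's inequality, then Lemma 2 to $G$ and (6) to $Y/s$. Since $\sigma\ge1$, for $0<t'\le\lambda$ we obtain
$$\ln\mathbf Ee^{-t'X/v}\le-\frac{t'}ve^{-\sigma t'/2}\,\mathbf E(G/m+Y)\le-\frac{t'}ve^{-\sigma t'/2}f(D).\tag{8}$$

*All tasks.* Put $\theta=t/d_s$, $t'=\theta r_Sv$ and $\theta'=\theta e^{-\sigma t'/2}$. Then $t'+\theta r_D=t$, so $t'\le\lambda$. The conditional order $r_S$ and (8) give
$$\mathbf E\big[e^{-\theta\sum_iX(S_i)}\,\big|\,\mathbf D\big]\le\prod_i\big(\mathbf E_{S\sim D_i^m}e^{-t'X/v}\big)^{1/r_S}\le\prod_ie^{-\theta'f(D_i)} .$$
The order $r_D$ and (6) then give
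$$\mathbf Ee^{-\theta\sum_iX(S_i)}\le\big(\mathbf E_\tau e^{-r_D\theta'f}\big)^{n/r_D}\le\exp\big\{-n\theta'e^{-r_D\theta'/2}\,\mathbf E_\tau f\big\}.$$
Because $\theta'\le\theta$ and $\sigma\ge1$, we have $\theta'e^{-r_D\theta'/2}\ge\theta e^{-\sigma t/2}$. Also, $\mathbf E_\tau f\ge(er(P)/\gamma-\varepsilon+s)_+$. Lemma 3 therefore applies with
$$g(P)=e^{-\sigma t/2}\big(er(P)/\gamma-\varepsilon+s\big),$$
and rearranging gives the theorem. ■

### B.3. Proof of Theorem 3

For $\varepsilon\le1$, inequality (3) is Theorem 2 for $u_\lambda$ with $s=\varepsilon$. Variant (a) is the case $s=0$, and is trivial if $\varepsilon=\infty$. For $\varepsilon>1$, variant (b) implies (3). It remains to prove (b).

Fix $P$, and put
$$X(S)=\lambda\,\widehat{er}(Q(S,P),S)+\mathcal K(Q(S,P),P)/m,\qquad p=\frac m{m+1}.$$
Dividing (1) by $m+1$ and exponentiating gives
$$e^{-pX}\le\big(1-a_\lambda er(Q(S,P),D)\big)^pW^{1-p}.$$
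By Hölder's inequality, $\mathbf E_{S\sim D^m}e^{-pX}\le(1-a_\lambda R(D,P))^p$.

Let $\theta=\min\{p/r_S,1/r_D\}$. Use first the conditional order $p/\theta\ge r_S$, and then the order $1/\theta\ge r_D$:
$$\mathbf Ee^{-\theta\sum_iX(S_i)}\le\mathbf E\prod_i\big(1-a_\lambda R(D_i,P)\big)^\theta\le\big(1-a_\lambda er(P)\big)^{n\theta}\le e^{-n\theta a_\lambda er(P)} .$$
Apply Lemma 3 with $g(P)=a_\lambda er(P)$, and divide by $a_\lambda$. ■

### B.4. Proof of Theorem 4

*Admissibility.* We claim that $u_{\rm kl}$ is admissible with $(\lambda,\kappa,\gamma)=(1,c_1,1)$. Write $k=(K+\ln(2m^{3/2}))/m$. Each function in the infimum is at least $x+k$, and has slope $c_\lambda\in[1,c_1]$ in $x$. This gives conditions 1 and 2.

For condition 3 we use the kl-bound (Maurer, 2004; Guan & Lu, 2022, Theorem 2). It states that, with probability at least $1-\delta'$, every $Q$ satisfies
$$m\,\mathrm{kl}(\widehat{er}(Q,S),er(Q,D))\le\mathcal K(Q,P)+\ln(2\sqrt m/\delta').$$
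Take $\delta'=1/m$. For all $\lambda>0$, we have $a_\lambda y\le\psi_\lambda(y)\le\lambda x+\mathrm{kl}(x,y)$. On this event, therefore, $er(Q,D)\le U_P(Q,S)-1/m$. The right-hand side is always nonnegative, and the complementary event contributes at most $1/m$ to the expected risk. Condition 3 follows. Note that $\sigma=c_1^3<4$.

*The empirical term.* We use $c_\lambda\le1+\lambda/2+\lambda^2/12$. If $2k\le x$, the choice $\lambda=\sqrt{2k/x}$ bounds the infimum by $x+\sqrt{2xk}+k$. Otherwise, the choice $\lambda=1$ bounds it by $\frac{19}{12}(x+k)\le x+\sqrt{2xk}+2k$. The function $\sqrt{xk}$ is concave and $2\ln2\ge1$, so
$$\mathbf E_{\mathcal Q}\frac1n\sum_iU_P(Q_i,S_i)\le H .$$

*Tuning $t$.* There are at most $3\sqrt n$ powers of two in $[1/(2\sqrt n),1/2]$. Apply Theorem 2 with $s=\varepsilon$ to each of them, and take a union bound. Since $e^{2t}\le1+4t$ on this interval, with probability at least $1-\delta$ all these $t$ and all $\mathcal Q$ satisfy
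$$er(\mathcal Q)\le H+4tH+\Delta_2/t+4\Delta_2 .$$
If $H\ge1$, the theorem is trivial. If $H\le\Delta_2$, take $t=1/2$. Otherwise $t^*=\frac12\sqrt{\Delta_2/H}$ lies in $[1/(2\sqrt n),1/2]$, because $\Delta_2\ge1/n$. A grid point $t\in[t^*,2t^*]$ then gives
$$4tH+\Delta_2/t=2\sqrt{H\Delta_2}\,\big(t/t^*+t^*/t\big)\le5\sqrt{H\Delta_2}.\qquad■$$

## C. Proof of the Result for the Gibbs Base Learner

**Proof of Theorem 5.** Fix $D$ and $P$, and abbreviate $Z=Z(S,P)$ with $S\sim D^m$. Then
$$
\begin{aligned}
m\psi_\lambda(R(D,P))&\le-\mathbf E\ln Z\le-\ln\mathbf E_{h\sim P}e^{-\lambda m\,er(h,D)}\\
&\le-c_\lambda\ln\mathbf E_{h\sim P}e^{-a_\lambda m\,er(h,D)}\le-c_\lambda\ln\mathbf EZ .
\end{aligned}
$$
The first inequality uses (1), (4), convexity of $\psi_\lambda$ and $\mathbf E\ln W\le0$. The second uses convexity of $F\mapsto\ln\mathbf E_Pe^F$. The third is Jensen's inequality for the power $c_\lambda\ge1$. The fourth uses $\mathbf E_ze^{-\lambda l(h,z)}\le e^{-a_\lambda er(h,D)}$. Thus
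$$\mathbf EZ\le\big(1-a_\lambda R(D,P)\big)^{m/c_\lambda}.$$

The conditional order $m/\theta\ge r_S$ now gives
$$\mathbf E\Big[\prod_iZ(S_i,P)^{\theta/m}\,\Big|\,\mathbf D\Big]\le\prod_i\big(1-a_\lambda R(D_i,P)\big)^{\theta/c_\lambda}.$$
Put $\beta=\ln C_1\ge\lambda$ and $r=\beta/(a_\lambda\theta)\ge r_D$, so that $r\theta/c_\lambda=\beta/\lambda\ge1$. The function $x\mapsto(1-a_\lambda x)^{\beta/\lambda}$ is convex on $[0,1]$, with endpoint values $1$ and $e^{-\beta}$. It is therefore at most $1-a_\beta x$. Using the order $r$ and the identity $A=\beta/(a_\beta a_\lambda)$,
$$\mathbf E\prod_iZ(S_i,P)^{\theta/m}\le\big(1-a_\beta er(P)\big)^{n/r}\le e^{-n\theta\,er(P)/A}.$$
Lemma 3 with $X=-\frac1m\ln Z$ yields
$$er(\mathcal Q)\le A\Big[-\mathbf E_{\mathcal Q}\frac1{nm}\sum_i\ln Z(S_i,P)+\frac{\mathcal L_\delta}{\theta n}\Big].$$
By (4), this is (5). The bracket equals $\mathcal K(\mathcal Q,\mathcal Q^*)/(\theta n)$ plus a term that does not depend on $\mathcal Q$, so $\mathcal Q^*$ is the minimizer. ■

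## D. Proofs of the Lower Bounds

Let $B_p$ be the law on $\{0,1\}^M$ with i.i.d. Bernoulli$(p)$ coordinates. For $I\subseteq[M]=\{1,\dots,M\}$, let $B_p^I$ be $B_p$ conditioned to vanish on $I$. Then $\mathcal K(B_p^I,B_p)=-|I|\ln(1-p)$.

**Proof of Theorem 6.** Let the task parameters and the items be uniform on $[M]$, and let $z=(\vartheta,x)$. We give one construction for each term of $\mathfrak r$. On priors not mentioned, the learner returns the prior itself.

*The term $K/m$.* Take $\mathcal H=\{0,1\}^M$, $l(h,z)=h_x$ and $p=1-e^{-K/m}$. Both $\mathcal P$ and $\mathcal Q$ are concentrated on the prior $B_p$. The learner returns $B_p^I$, where $I$ is a set of size exactly $m$ containing the items of its dataset. All outputs have divergence $K$, and each has zero error on its own dataset. The gap is therefore zero. The transfer risk is $p(1-m/M)$.

*The term $L/N$.* Keep $\mathcal H$ and $l$. The priors are the point masses at $\omega\in\{0,1\}^M$, and the learner returns its prior. The gap and $\overline{\mathcal K}$ are both zero. Put $p=1-e^{-L/N}$ and let $I$ be the set of observed items. Let $\omega\sim B_p$ under $\mathcal P$, and $\omega\sim B_p^I$ under $\mathcal Q$. Then $\mathcal K(\mathcal Q,\mathcal P)\le L$, $\widehat{er}(\mathcal Q)=0$ and $er(\mathcal Q)\ge p(1-N/M)$.

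*The term $L/T$.* Repeat the previous construction with $l(h,z)=h_\vartheta$ and $p=1-e^{-L/T}$, where $I$ is now the set of observed task parameters. This gives $er(\mathcal Q)\ge p(1-T/M)$.

*The gap term.* Take $\mathcal H=\{0,1\}^M\times\{0,1\}$ and $l((\omega,y),z)=\varepsilon y$. Let $P_\omega$ be uniform on $\{(\omega,0),(\omega,1)\}$. Given $P_\omega$ and items $x_1,\dots,x_m$, the learner returns the point mass at $(\omega,\max_j\omega_{x_j})$. Every output has divergence $\ln2$, so the gap is at most $\varepsilon$.

Distribute $\omega$ under $\mathcal P$ and $\mathcal Q$ as for the term $L/N$. Then $\widehat{er}(\mathcal Q)=0$. A fresh dataset consists of $m$ distinct items outside $I$ with probability at least $1-m(N+m)/M$. Hence
$$er(\mathcal Q)\ge\varepsilon\big(1-e^{-Lm/N}\big)\big(1-m(N+m)/M\big).$$

We have $1-e^{-y}\ge0.63\min\{1,y\}$ for $y\ge0$. For large $M$, each construction therefore gives at least half of its term, truncated at one. The largest of the four terms is at least $\mathfrak r/4$, which proves the theorem. ■

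**Proof of Theorem 7.** Take $n=m^2$ and $M=m^3$, and let $m\to\infty$. Let $z=x$ be uniform on $[M]$, so that all tasks coincide and all datasets equal one sample $S$. Take $\mathcal H=\{0,1\}^M$ and $l(h,x)=h_x$.

Fix $0<p'<p<1$ and $q\in(0,1)$ such that
$$\lambda p'<\psi_\lambda(q)<\lambda p .$$
Let $P_\omega$ be the equal mixture of $B_q$ and the point mass at $\omega$. Under $\mathcal P$, let $\omega\sim B_p$.

Consider a dataset of $m$ distinct items on which $\omega$ has average $y$. Its partition function satisfies
$$2Z=e^{-\lambda my}+e^{-m\psi_\lambda(q)}.$$
The Gibbs posterior is a mixture with weights proportional to these two terms. Its first component is the point mass at $\omega$. Its second is a product law whose coordinates outside the dataset remain Bernoulli$(q)$.

The items of $S$ are distinct with probability tending to one. For large $m$, we can therefore fix an $S$ with distinct items on which the assumed bound holds. Under $\mathcal Q$, let the coordinates of $\omega$ be independent, with mean $p'$ on $S$ and mean $p$ elsewhere. Then $\mathcal K(\mathcal Q,\mathcal P)=m\,\mathrm{kl}(p',p)$.

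On $S$, we have $y\to p'$ in probability, so the weight of the first component tends to one. By bounded convergence, $\widehat{er}(\mathcal Q)\to p'$ and $-\mathbf E_{\mathcal Q}\frac1m\ln Z\to\lambda p'$. Equation (4) then gives $\overline{\mathcal K}/m\to0$.

On a fresh dataset, the items are distinct and outside $S$ with probability tending to one. There $y\to p$ in probability, so the weight of the second component tends to one. Hence $\liminf er(\mathcal Q)\ge q$.

Passing to the limit in the assumed bound gives
$$q\le A_0p'+A_1\mathrm{kl}(p',p).$$
Choose $p'=pe^{-t}/(1-a_tp)$ with $t=A_0/A_1$, for which the right-hand side equals $A_1\psi_t(p)$. Let $q$ increase to $\psi_\lambda^{-1}(\lambda p)=(1-e^{-\lambda p})/a_\lambda$. Dividing by $p$ and letting $p\to0$ gives $c_\lambda\le A_1a_t$, which is $A_0\ge c_\lambda c_t$. ■
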